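# The Euclidean Distortion of the Deep Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a balanced Deep Linear Network (DLN) of width $d$ and depth $N$ is a gradient flow for a Riemannian metric on the invertible matrices. Chen proposed to obtain geodesics of this metric from straight lines, as one does in the Bures–Wasserstein geometry. We determine how accurate any Euclidean description of the DLN can be. For $d\ge2$ and $2\le N\le\infty$, the least distortion with which the DLN distance on matrices of positive determinant embeds in Hilbert space is of order $\sqrt{\log\min(d,N)}$. The lower bound already holds for the restriction of the distance to positive diagonal matrices. The upper bound comes from an explicit formula that approximates the distance between arbitrary endpoints of positive determinant. We also show that, for finite $N$ and positive definite endpoints, Chen's curves are within a factor $\sqrt N$ of shortest, and that no continuous choice of curves guarantees a factor below $\frac2\pi\sqrt N$.

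# Chapter 1. Introduction

## 1.1 Background

Overparameterization changes the geometry in which a model is trained. The DLN [Arora et al., 2018, Menon, 2024] is a simple model in which this geometry can be written down. Its metric tensor is explicit, but its distances are poorly understood.

The Bures–Wasserstein geometry suggests what one might hope for. Its shortest paths are images of straight lines [Bhatia et al., 2019], and it embeds in Euclidean space with distortion at most $\sqrt2$ in every dimension [Blum-Smith et al., 2025, Proposition 17]. Chen [2025a,b] derived the geodesic equations of the DLN and proposed the solution

$$\gamma(t)=\big((1-t)A^{1/N}+tB^{1/N}\big)^N \tag{1.1}$$

for positive definite $A,B$, and for their images under a common rotation. General endpoints were left open.

Formula (1.1) treats $X\mapsto X^{1/N}$ as a Euclidean coordinate system. We ask how accurate these coordinates are, and how much can be gained by replacing them with an arbitrary map into a Hilbert space. We know of no earlier quantitative answer to either question.

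### 1.1.1 The Deep Linear Network

Let $\mathfrak M_d^+$ be the real $d\times d$ matrices of positive determinant, $\mathbb P_d$ the positive definite matrices, and $\mathbb D_d$ the positive diagonal matrices. We write $\|\cdot\|$ for the Frobenius norm and $|X|=(X^TX)^{1/2}$.

The product $X=W_N\cdots W_1$ of a balanced network follows a gradient flow for the metric [Bah et al., 2022]

$$g^N(Z,Z)=\operatorname{Tr}\big(Z^T\mathcal A_{N,X}^{-1}Z\big),\qquad \mathcal A_{N,X}Z=\sum_{p=1}^N(XX^T)^{\frac{N-p}N}Z(X^TX)^{\frac{p-1}N}.$$

This metric is obtained by Riemannian submersion from the balanced manifold [Menon and Yu, 2025]. We use the multiple $Ng^N$, which has a limit as $N\to\infty$ [Cohen et al., 2023], and denote its Riemannian distance on $\mathfrak M_d^+$ by $\delta$.

For $\mathcal X\subseteq\mathfrak M_d^+$, the **Euclidean distortion** $c_2(\mathcal X)$ is the infimum of all $K$ for which some map $f$ into a Hilbert space satisfies

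$$\delta(A,B)\le\|f(A)-f(B)\|\le K\,\delta(A,B)\qquad\text{for all }A,B\in\mathcal X. \tag{1.2}$$

Throughout, $d\ge2$, $N\in\{2,3,\dots,\infty\}$ and $\kappa=\min(d,N)$. The constants in $\lesssim$ and $\asymp$ are absolute. Our results are as follows.

1. For finite $N$, the curves (1.1) are at most $\sqrt N$ times longer than the distance. Up to a factor $\pi/2$, no continuous rule on $\mathbb P_d$ does better (Theorem 3.1.1).

2. An explicit Hilbertian metric $\Delta$, given by two singular value decompositions and one scalar integral, satisfies $\Delta/\sqrt3\le\delta\lesssim\sqrt{\log\kappa}\,\Delta$ on $\mathfrak M_d^+$ (Theorem 3.3.1).

3. No Hilbertian metric improves this order, even on diagonal matrices (Theorem 4.2.3):
$$c_2(\mathbb D_d)\asymp c_2(\mathbb P_d)\asymp c_2(\mathfrak M_d^+)\asymp\sqrt{\log\min(d,N)}.$$

The diagonal matrices form a flat submanifold. The lower bound is therefore caused entirely by shortcuts through nondiagonal matrices.

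# Chapter 2. The Deep Linear Network

## 2.1 Preliminaries

Put $\alpha=1/N\in[0,\frac12]$, and let $\mu$ be the measure $s^{\alpha-1}ds$ on $(0,\infty)$. For $\sigma>\tau>0$ define

$$m(\sigma,\tau)=\mu([\tau^2,\sigma^2])=2\int_{\log\tau}^{\log\sigma}e^{2\alpha h}\,dh,\qquad k=\frac{m}{\sigma^2-\tau^2},\qquad \rho=(\sigma-\tau)^2k.$$

We extend these functions by symmetry and continuity, so $k(\sigma,\sigma)=\sigma^{2\alpha-2}$. Let $X=U\Sigma V^T$ be a singular value decomposition (SVD), and put $\tilde Z=U^TZV$. Summing the geometric series in $\mathcal A_{N,X}$ shows that our metric is

$$\|Z\|_X^2=\sum_{a,b}k(\sigma_a,\sigma_b)\tilde Z_{ab}^2. \tag{2.1}$$

This formula also covers $N=\infty$.

Let $\eta(\sigma)=N\sigma^{1/N}$, or $\eta(\sigma)=\log\sigma$ if $N=\infty$. Then $\eta'(\sigma)^2=k(\sigma,\sigma)$. We call $\lceil\log\sigma\rceil$ the **level** of $\sigma$, and give level $j$ the weight $w_j=e^{2\alpha j}$. Let $w(\sigma,\tau)$ be the sum of $w_j$ over the levels from that of $\tau$ to that of $\sigma$, both included.

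**Lemma 2.1.1 (Scalar Estimates).** Let $\lambda=\log(\sigma/\tau)>0$. Then

$$\rho=m\tanh\tfrac\lambda2\asymp\min(1,\lambda^2)\,w,\qquad(\sigma^2+\tau^2)k=m\coth\lambda\asymp w, \tag{2.2}$$

$$\max\Big(\frac1N,\frac{\tanh(\lambda/2)}{\lambda/2}\Big)\le\frac{\rho(\sigma,\tau)}{(\eta(\sigma)-\eta(\tau))^2}<1. \tag{2.3}$$

*Proof.* The equalities in (2.2) follow from the definitions. Since $2\alpha\le1$, we have $m\asymp\lambda w$ for $\lambda\le1$ and $m\asymp w$ for $\lambda\ge1$. This proves (2.2). The ratio in (2.3) equals $\tanh(\lambda/2)/(N\tanh(\lambda/2N))$, with denominator $\lambda/2$ if $N=\infty$. The bounds follow because $\tanh$ is increasing and strictly concave on $[0,\infty)$. □

## 2.2 Riemannian Geometry

We use the Daleckii–Krein formula [Bhatia, 1997, Theorem V.3.3]. For a $C^1$ function $F$ and a curve in $\mathbb P_d$ with velocity $Z$, it gives

$$\Big\|\frac{d}{dt}F(X)\Big\|^2=\sum_{a,b}\Big|\frac{F(\sigma_a)-F(\sigma_b)}{\sigma_a-\sigma_b}\Big|^2\tilde Z_{ab}^2, \tag{2.4}$$

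where the quotient means $F'(\sigma_a)$ if $\sigma_a=\sigma_b$.

**Lemma 2.2.1 (Positive Definite Paths Suffice).** For $A,B\in\mathbb P_d$, the distance $\delta(A,B)$ is the infimum of the lengths of curves in $\mathbb P_d$ from $A$ to $B$.

*Proof.* If $X(t)$ joins $A$ to $B$, so do $|X(t)|$ and $|X(t)^T|$. Differentiating their squares shows that their velocities, in the bases $V$ and $U$ respectively, have entries

$$\frac{\sigma_a\tilde Z_{ab}+\sigma_b\tilde Z_{ba}}{\sigma_a+\sigma_b},\qquad\frac{\sigma_b\tilde Z_{ab}+\sigma_a\tilde Z_{ba}}{\sigma_a+\sigma_b}.$$

By convexity, the squares of these entries sum to at most $\tilde Z_{ab}^2+\tilde Z_{ba}^2$. The two speeds therefore sum to at most $2\|Z\|_X$, and one of the two curves is no longer than $X$. □

**Definition 2.2.2 (Comparison Metric).** Let $A=\sum\sigma_au_av_a^T$ and $B=\sum\tilde\sigma_b\tilde u_b\tilde v_b^T$ be SVDs in decreasing order. Put $C_\alpha=\frac{\sin\pi\alpha}{\pi\alpha}\in[\frac2\pi,1]$, with $C_0=1$. Define $\Delta^2=D_1^2+D_2^2+D_3^2$, where

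$$
\begin{aligned}
D_1(A,B)^2&=\sum_a\big(\eta(\sigma_a)-\eta(\tilde\sigma_a)\big)^2,\\
D_2(A,B)^2&=\sum_{a,b}k(\sigma_a,\tilde\sigma_b)\big(u_a^T(A-B)\tilde v_b\big)^2,\\
D_3(A,B)^2&=2C_\alpha\int_0^\infty\left(1-\frac{\det(sI+A^TB)}{\sqrt{\det(sI+A^TA)\det(sI+B^TB)}}\right)d\mu(s).
\end{aligned}
$$

Like $\delta$, each $D_i$ is invariant under $X\mapsto Q_1XQ_2$ for orthogonal $Q_1,Q_2$ with $\det Q_1Q_2=1$.

The next proof writes the DLN metric as a mixture of Grassmannian metrics. Resolvent mixtures of this kind are standard for monotone metrics [Petz, 1996]. Plücker coordinates are used to record orientation in a related embedding of Blum-Smith et al. [2025].

**Lemma 2.2.3 (Three Contractions).** For $i=1,2,3$ there is a map $f_i$ into a Hilbert space with $D_i(A,B)=\|f_i(A)-f_i(B)\|\le\delta(A,B)$.

*Proof.* Let $f_1(X)$ be the ordered vector $(\eta(\sigma_a))_a$. We may compute $\delta$ using polygonal paths. Each segment has an analytic SVD, in which $\dot\sigma_a=\tilde Z_{aa}$. Thus $(\eta(\sigma_a))_a$ has speed at most $\|Z\|_X$. Sorting does not increase Euclidean distances, so $D_1\le\delta$.

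For $s>0$ consider the complementary orthonormal frames

$$Y_s(X)=\begin{pmatrix}\sqrt sI\\X\end{pmatrix}(sI+X^TX)^{-1/2},\qquad Y_s^\perp(X)=\begin{pmatrix}-X^T\\\sqrt sI\end{pmatrix}(sI+XX^T)^{-1/2}.$$

They satisfy

$$Y_s^\perp(A)^TY_s(B)=\sqrt s\,(sI+AA^T)^{-1/2}(B-A)(sI+B^TB)^{-1/2}.$$

The usual integral representation of $x^\alpha$, or partial fractions if $\alpha=0$, gives

$$k(\sigma,\tau)=C_\alpha\int_0^\infty\frac{s\,d\mu(s)}{(s+\sigma^2)(s+\tau^2)}.$$

Let $\Pi_s=Y_sY_s^T$, and let $\omega_s\in\bigwedge^d\mathbb R^{2d}$ be the wedge product of the columns of $Y_s$. We have $\frac12\|\Pi_s(A)-\Pi_s(B)\|^2=\|Y_s^\perp(A)^TY_s(B)\|^2$ and $\langle\omega_s(A),\omega_s(B)\rangle=\det(Y_s(A)^TY_s(B))$. Hence

$$D_2^2=\frac{C_\alpha}2\int\|\Pi_s(A)-\Pi_s(B)\|^2d\mu,\qquad D_3^2=C_\alpha\int\|\omega_s(A)-\omega_s(B)\|^2d\mu.$$

Along a curve,

$$\tfrac12\|\dot\Pi_s\|^2=\|\dot\omega_s\|^2=\|(Y_s^\perp)^T\dot Y_s\|^2=\sum_{a,b}\frac{s\tilde Z_{ab}^2}{(s+\sigma_a^2)(s+\sigma_b^2)}.$$

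The integral of this expression against $C_\alpha\,d\mu$ is $\|Z\|_X^2$. Minkowski's inequality gives $D_2,D_3\le\delta$. For $f_2$ and $f_3$ we take the appropriate multiples of $s\mapsto\Pi_s(X)-\Pi_s(I)$ and $s\mapsto\omega_s(X)-\omega_s(I)$ in vector-valued $L^2(\mu)$. □

We record three consequences of the definition of $D_2$. Put $p_{ab}=u_a^T\tilde u_b$ and $q_{ab}=v_a^T\tilde v_b$, so that $u_a^T(A-B)\tilde v_b=\sigma_aq_{ab}-\tilde\sigma_bp_{ab}$. Adding the expressions for $D_2(A,B)^2$ and $D_2(B,A)^2$ gives

$$2D_2(A,B)^2=\sum_{a,b}\Big[\rho(\sigma_a,\tilde\sigma_b)(p_{ab}^2+q_{ab}^2)+2\sigma_a\tilde\sigma_bk(\sigma_a,\tilde\sigma_b)(p_{ab}-q_{ab})^2\Big].$$

It follows that

$$D_2(A,B)^2=\sum_{a,b}\rho(\sigma_a,\tilde\sigma_b)q_{ab}^2\qquad(A,B\in\mathbb P_d), \tag{2.5}$$

$$D_2(|A|,|B|)\le\sqrt2\,D_2(A,B)\qquad(A,B\in\mathfrak M_d^+), \tag{2.6}$$

and, by (2.2),

$$D_2(S,OS)^2\asymp\sum_{a,b}w(\sigma_a,\sigma_b)(O-I)_{ab}^2\qquad(S=\operatorname{diag}(\sigma_a),\ O\in SO_d). \tag{2.7}$$

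# Chapter 3. Approximate Geodesics

## 3.1 Straight Lines

For $A,B\in\mathbb P_d$, the curve (1.1) is $\gamma(t)=\eta^{-1}((1-t)\eta(A)+t\eta(B))$, which also makes sense for $N=\infty$. By (2.3) and (2.4),

$$\delta(A,B)\le\operatorname{length}(\gamma)\le\|\eta(A)-\eta(B)\|. \tag{3.1}$$

The obstruction in the next theorem is topological, as in motion planning [Farber, 2003].

**Theorem 3.1.1 (Continuous Rules).** Let $N<\infty$.

1. For all $A,B\in\mathbb P_d$, the curve (1.1) has length at most $\sqrt N\,\delta(A,B)$.
2. Let $\Gamma:\mathbb P_d\times\mathbb P_d\times[0,1]\to\mathfrak M_d^+$ be continuous. Suppose each $\Gamma(A,B,\cdot)$ joins $A$ to $B$ and has length at most $K\delta(A,B)$. Then $K\ge\frac2\pi\sqrt N$.

*Proof.* Lemma 2.2.1, (2.3) and (2.4) give $\|\eta(A)-\eta(B)\|\le\sqrt N\,\delta(A,B)$. With (3.1), this proves the first part.

For the second, take $A=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ with $0<\epsilon<1$. Let $B_\theta$ be its conjugate by the rotation through $\theta$ in the first coordinate plane. For $|\theta|\le\pi/2$ these matrices form a loop, and

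$$\delta(A,B_\theta)\le\tfrac\pi2\sqrt{2\rho(1,\epsilon)}\le\pi\sqrt{N/2}.$$

The top right singular line is continuous on $\{\sigma_1>\sigma_2\}$, and along this loop it traces a noncontractible loop in $\mathbb{RP}^{d-1}$. Since $\Gamma(A,B_\theta,t)$ contracts the loop to $A$, one of these paths meets $\{\sigma_1=\sigma_2\}$. Because $D_1\le\delta$, that path has length at least $\sqrt2N(1-\epsilon^{1/N})$. Now let $\epsilon\to0$. □

**Remark 3.1.2.** *The proof of Theorem 3.4.2 of Chen [2025a] asserts that the line of balanced networks above (1.1) is horizontal. This would give equality in the second inequality of (3.1). If $AB\ne BA$, however, $\eta(B)-\eta(A)$ couples distinct eigenspaces of $A$, and (2.3) makes that inequality strict. The assertion thus requires commuting endpoints. We use (1.1) only as a comparison curve.*

## 3.2 Special Cases

Shorter paths come from rotating singular subspaces at all scales simultaneously. We organize the rotations by a random hierarchical partition, an idea from tree embeddings [Bartal, 1996, Fakcharoenphol et al., 2004].

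Fix $S=\operatorname{diag}(\sigma_a)\in\mathbb D_d$ and write $w_{ab}=w(\sigma_a,\sigma_b)$. Let $P_j$ be the coordinate projection onto the indices of level at most $j$. We need two elementary facts.

**(a)** Let $O(t)$ be a path in $SO_d$ and put $\Omega=O^T\dot O$. By (2.1) and (2.2), the curves $OS$ and $OSO^T$ have squared speed $\lesssim\sum w_{ab}\Omega_{ab}^2$.

**(b)** Every orthogonal matrix can be written $G=e^K\varepsilon$, with $\varepsilon$ a diagonal sign matrix, $K$ skew symmetric and $\|K\|\le\pi\|G-I\|$. If $\det G=1$, rotation angles in $[-\pi,\pi]$ give this with $\varepsilon=I$ and constant $\pi/2$. Otherwise $\|G-I\|\ge2$, so flipping one column at most doubles $\|G-I\|$.

**Lemma 3.2.1 (Moving a Flag).** Let $(P_j')_{j\in\mathbb Z}$ be an increasing family of orthogonal projections with $\operatorname{rank}P'_j=\operatorname{rank}P_j$. There is $O\in SO_d$ with $OP_jO^T=P_j'$ for all $j$ and

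$$\delta(S,OS)^2+\delta(S,OSO^T)^2\lesssim\log\kappa\sum_jw_j\|P_j-P_j'\|^2.$$

*Proof.* Let $j_1<\dots<j_q$ be the occupied levels. If $q=1$, take $O=I$. Otherwise, regard them as the vertices of a path. Give its $r$th edge the length and load

$$\ell_r=\sum_{j_r\le j<j_{r+1}}w_j,\qquad b_r=\|P_{j_r}-P'_{j_r}\|^2.$$

Nested projections of equal rank coincide, so the sum in the statement is $\mathcal B=\sum_r\ell_rb_r$. For every $x>0$,

$$\sum_{\ell_r<x}\ell_r\le\kappa x. \tag{3.2}$$

Indeed, there are fewer than $d$ edges. For finite $N$, the left side is also at most $\sum_{w_j<x}w_j\le x/(1-e^{-2/N})\le Nx$.

**Choosing the partitions.** For $n\in\mathbb Z$, lay the edges with $\ell_r\ge2^n/\kappa$ end to end, in order, as half-open intervals. Let $\mathcal C_n$ consist of those that meet a uniformly random translate of $2^n\mathbb Z$. By (3.2), any run of consecutive edges of the original path that avoids $\mathcal C_n$ has total length at most $2^{n+1}$. Moreover,

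$$\mathbb E\sum_n2^n\sum_{r\in\mathcal C_n}b_r=\sum_rb_r\sum_{2^n\le\kappa\ell_r}\min(2^n,\ell_r)\le(3+\log_2\kappa)\mathcal B.$$

Fix translates for which the sum is at most its mean.

Let $\mathcal J_n$ be the partition of the vertices obtained by removing all edges in $\bigcup_{n'\ge n}\mathcal C_{n'}$. These partitions are nested. Choose $n_0<n_1$ so that $\mathcal J_{n_0}$ consists of singletons and $\mathcal J_{n_1}$ has one block. Since $w_{j+1}\le ew_j$,

$$w_{ab}\le2^{n+3}\quad\text{if the levels of }a,b\text{ lie in one nonsingleton block of }\mathcal J_n. \tag{3.3}$$

For a block $J$, put $E_J=P_{\max J}-P_{\min J-1}$, and define $E_J'$ in the same way. Each removed edge borders two blocks, so

$$\sum_n2^n\sum_{J\in\mathcal J_n}\|E_J-E_J'\|^2\le4\sum_n2^n\sum_{n'\ge n}\sum_{r\in\mathcal C_{n'}}b_r\lesssim\mathcal B\log\kappa. \tag{3.4}$$

**Constructing the path.** For each block $J$, fix a partial isometry $\Theta_J$ from the range of $E_J$ onto that of $E_J'$ which matches principal vectors. In terms of the principal angles,

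$$\|\Theta_J-E_J\|^2=\sum_i(2-2\cos\theta_i)\le2\sum_i\sin^2\theta_i=\|E_J-E_J'\|^2.$$

The matrices $V_n=\sum_{J\in\mathcal J_n}\Theta_J$ are orthogonal, $V_{n_1}=I$, and $V_{n_0}P_jV_{n_0}^T=P_j'$ for all $j$.

The matrix $V_n^TV_{n-1}$ is block diagonal for $\mathcal J_n$ and is the identity on singleton blocks. Applying (b) to each block, write it as $e^{K_n}\varepsilon_n$. Then $K_n$ vanishes on singleton blocks, and $\|K_n\|\le\pi(\|V_n-I\|+\|V_{n-1}-I\|)$. By (3.4),

$$\sum_n2^n\|K_n\|^2\lesssim\mathcal B\log\kappa.$$

With $\varepsilon=\prod_n\varepsilon_n$, set

$$O(t)=\big(e^{tK_{n_1}}\varepsilon_{n_1}\big)\big(e^{tK_{n_1-1}}\varepsilon_{n_1-1}\big)\cdots\big(e^{tK_{n_0+1}}\varepsilon_{n_0+1}\big)\,\varepsilon.$$

Then $O(0)=I$, and $O(1)=V_{n_0}\varepsilon$ carries each $P_j$ to $P_j'$.

**Estimating the speed.** We have $O^T\dot O=\sum_n\Omega_n$, where $\Omega_n$ is the conjugate of $K_n$ by the factors to the right of $e^{tK_n}$. Those factors preserve the blocks of $\mathcal J_n$. Thus $\|\Omega_n\|=\|K_n\|$, and by (3.3), $(\Omega_n)_{ab}=0$ unless $2^{n+3}\ge w_{ab}$. The sum of $2^{-n}$ over such $n$ is at most $16/w_{ab}$. The Cauchy–Schwarz inequality gives

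$$\sum_{a,b}w_{ab}\Big(\sum_n(\Omega_n)_{ab}\Big)^2\le16\sum_n2^n\|K_n\|^2\lesssim\mathcal B\log\kappa.$$

Fact (a) completes the proof. □

Spectral projections jump when an eigenvalue crosses a level. We therefore apply the lemma to approximate spectral projections, and finish with a straight line.

**Lemma 3.2.2 (Positive Definite Endpoints).** For $A,B\in\mathbb P_d$,

$$\delta(A,B)\lesssim\sqrt{\log\kappa}\,\big(D_1(A,B)+D_2(A,B)\big).$$

*Proof.* By invariance, take $A=S$ diagonal. Let $T$ have the eigenvectors of $B$ and the eigenvalues of $S$, matched in order. By (3.1), $\delta(T,B)\le D_1(S,B)$. Hence $D_2(S,T)\le D_2(S,B)+D_1(S,B)$, and it suffices to prove $\delta(S,T)\lesssim\sqrt{\log\kappa}\,D_2(S,T)$.

Write $T=QSQ^T$, and let $R_j$ be the spectral projection of $T$ for $(0,e^{j-1/2}]$. Put

$$\beta_j=\|(I-P_j)R_j\|^2+\|P_j(I-R_{j+1})\|^2.$$

This is a sum of terms $Q_{ab}^2$. Such a term occurs only if $|\log(\sigma_a/\sigma_b)|>\frac12$ and $j$ lies between the levels of $\sigma_a$ and $\sigma_b$. By (2.2) and (2.5),

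$$\sum_jw_j\beta_j\lesssim D_2(S,T)^2.$$

Put $M=R_{j+1}-R_j$ and $\bar P_j=R_j+MP_jM$. Then

$$P_j-\bar P_j=-(I-P_j)R_j+P_j(I-R_{j+1})-R_j(I-P_j)M+(I-R_{j+1})P_jM.$$

The four terms are orthogonal, so $\|P_j-\bar P_j\|^2\le2\beta_j$.

The matrix $\bar P_j$ lies between $0$ and $I$. It is the identity on the range of $R_j$ and vanishes on the kernel of $R_{j+1}$. Since $S$ and $T$ have the same spectrum, $\operatorname{rank}R_j\le\operatorname{rank}P_j\le\operatorname{rank}R_{j+1}$. We can therefore choose a projection $P_j'$ onto $\operatorname{rank}P_j$ top eigenvectors of $\bar P_j$ so that $R_j\le P_j'\le R_{j+1}$. This family is increasing. Each $P_j'$ is a nearest projection of its rank to $\bar P_j$, which gives $\|P_j-P_j'\|^2\le8\beta_j$.

Lemma 3.2.1 now provides $S'=OSO^T$ with $\delta(S,S')\lesssim\sqrt{\log\kappa}\,D_2(S,T)$. An eigenvector of $S'$ of level $j$ lies in the range of $R_{j+1}-R_{j-1}$. Thus the overlap $q_{ab}=(O^TQ)_{ab}$ vanishes unless $|\log(\sigma_a/\sigma_b)|\le\frac32$. By (3.1), (2.3) and (2.5),

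$$\delta(S',T)^2\le\sum_{a,b}\big(\eta(\sigma_a)-\eta(\sigma_b)\big)^2q_{ab}^2\lesssim D_2(S',T)^2.$$

Finally, $D_2(S',T)\le\delta(S',S)+D_2(S,T)$. □

**Lemma 3.2.3 (One-Sided Rotations).** For $S\in\mathbb P_d$ and $O\in SO_d$,

$$\delta(S,OS)\lesssim\sqrt{\log\kappa}\,D_2(S,OS)+D_3(S,OS).$$

*Proof.* Take $S$ diagonal and put $D=D_2+D_3\le2\delta$.

First let $O=\varepsilon$ be a diagonal sign matrix. Let $\tau_1\ge\dots\ge\tau_{2r}$ be the entries of $S$ at its negative signs. Rotate simultaneously through $\pi$ in the planes of the pairs $(\tau_{2i-1},\tau_{2i})$. By (a), (2.2) and $\coth\lambda\le1+1/\lambda$,

$$\delta(S,\varepsilon S)^2\lesssim\sum_i\tau_{2i-1}^{2\alpha}+\sum_i\mu([\tau_{2i}^2,\tau_{2i-1}^2]).$$

The first sum is at most $D_2(S,\varepsilon S)^2=4\sum_i\tau_i^{2\alpha}$. Inside the intervals of the second sum, $\det(sI+\varepsilon S^2)<0$, so that sum is at most $D_3(S,\varepsilon S)^2$. Hence $\delta(S,\varepsilon S)\lesssim D(S,\varepsilon S)$.

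Next let $G\in SO_d$ commute with every $P_j$. Write $G=e^K\varepsilon$ by applying (b) on each level. The weight $w_{ab}$ is constant on each such block, so (a) and (2.7) give $\delta(\varepsilon S,GS)\lesssim D_2(S,GS)$. The first case and the triangle inequality then give $\delta(S,GS)\lesssim D(S,GS)$.

For general $O$, put $P_j'=OP_jO^T$. Then

$$\sum_jw_j\|P_j-P_j'\|^2=\sum_jw_j\|P_jO-OP_j\|^2\le\sum_{a\ne b}w_{ab}O_{ab}^2\lesssim D_2(S,OS)^2.$$

Lemma 3.2.1 gives $O_1\in SO_d$ such that $\delta(S,O_1S)\lesssim\sqrt{\log\kappa}\,D_2(S,OS)$ and $O_1^TO$ commutes with every $P_j$. By invariance and the second case,

$$\delta(O_1S,OS)\lesssim D(O_1S,OS)\le D(S,OS)+2\delta(S,O_1S).\qquad\square$$

## 3.3 General Endpoints

**Theorem 3.3.1 (Approximate Distance Formula).** For all $A,B\in\mathfrak M_d^+$,

$$\frac1{\sqrt3}\,\Delta(A,B)\le\delta(A,B)\lesssim\sqrt{\log\kappa}\;\Delta(A,B).$$

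*Proof.* The first inequality follows from Lemma 2.2.3. For the second, write $B=O_B|B|$ and put $C=O_B|A|$. By Lemma 3.2.2 and (2.6),

$$\delta(C,B)=\delta(|A|,|B|)\lesssim\sqrt{\log\kappa}\,\Delta(A,B).$$

The triangle inequality and (2.6) give

$$D_2(A,C)\le(1+\sqrt2)D_2(A,B),\qquad D_3(A,C)\le D_3(A,B)+\delta(C,B).$$

Since $|C|=|A|$, Lemma 3.2.3 applies after a left rotation and yields $\delta(A,C)\lesssim\sqrt{\log\kappa}\,\Delta(A,B)$. □

# Chapter 4. Lower Bounds

For $x\in[0,\infty)^n$ with $n\le d$, write $A_x=\operatorname{diag}(e^{x_1},\dots,e^{x_n},1,\dots,1)$. When the exponents are at most $N$, exchanging two of them has squared cost at most a constant times their difference. We show that moving exponents around a long cycle costs an additional logarithm. We then show that Hilbert space cannot reproduce this difference.

## 4.1 An Area Inequality

Define the odd function

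$$\psi(t)=\int_0^1\frac{\xi t-\sin\xi t}{\xi^2}\,d\xi=t\int_0^{|t|}\frac{u-\sin u}{u^2}\,du.$$

It grows like $t\log|t|$, the function underlying the twisted sum of Ribe [1979]. That construction suggested the argument below.

**Lemma 4.1.1 (Area Inequality).** For $x,y\in[0,\infty)^n$,

$$\Big|\sum_a\psi(y_a-x_a)\Big|\lesssim\delta(A_x,A_y)^2.$$

*Proof.* Let $\chi(\sigma)=\log\sigma$ for $\sigma\ge1$ and $\chi(\sigma)=\sigma-1$ for $\sigma\le1$. This is a $C^1$ function. For $\lambda=\log(\sigma/\tau)>0$,

$$\zeta:=\chi(\sigma)-\chi(\tau)=\int_{\log\tau}^{\log\sigma}\min(1,e^h)\,dh\le\min\big(\lambda,m(\sigma,\tau)\big).$$

Consequently,

$$\int_0^1\big|e^{i\xi\chi(\sigma)}-e^{i\xi\chi(\tau)}\big|^2\frac{d\xi}{\xi^2}\le\min(\zeta^2,\pi\zeta)\lesssim\min(1,\lambda)\,m\asymp\rho(\sigma,\tau). \tag{4.1}$$

Let $X(t)$, $0\le t\le1$, be a curve in $\mathbb P_d$ from $A_x$ to $A_y$. Consider the unitary curves $U_\xi(t)=e^{i\xi\chi(X(t))}$, with Frobenius lengths $\ell_\xi$. By (2.4), (4.1) and Minkowski's inequality,

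$$\int_0^1\ell_\xi^2\,\frac{d\xi}{\xi^2}\lesssim\operatorname{length}(X)^2. \tag{4.2}$$

Put

$$I_\xi(t)=\xi\operatorname{Tr}\big(\chi(X(t))-\chi(X(0))\big)-\operatorname{Im}\operatorname{Tr}\big(U_\xi(0)^*U_\xi(t)\big).$$

Differentiating $\det U_\xi$ gives $\operatorname{Tr}(U_\xi^*\dot U_\xi)=i\xi\frac d{dt}\operatorname{Tr}\chi(X)$. Therefore

$$\dot I_\xi=\operatorname{Im}\operatorname{Tr}\big((U_\xi(t)-U_\xi(0))^*\dot U_\xi(t)\big).$$

Since $I_\xi(0)=0$, we obtain $|I_\xi(1)|\le\ell_\xi^2$. The endpoints are diagonal, so

$$I_\xi(1)=\sum_a\big(\xi(y_a-x_a)-\sin\xi(y_a-x_a)\big).$$

Integrate against $d\xi/\xi^2$, and apply (4.2) and Lemma 2.2.1. □

For an integer $L\ge4$, one full cycle contributes

$$\big|(L-1)\psi(1)+\psi(1-L)\big|\ge(L-1)\big(\log(L-1)-1\big)\gtrsim L\log L. \tag{4.3}$$

**Remark 4.1.2.** *Let $L=\kappa\ge4$, $x=(0,1,\dots,L-1)$ and $y=(1,\dots,L-1,0)$. Then $D_1=0$ and $D_2^2\asymp L$. Lemmas 3.2.2 and 4.1.1 give $\delta(A_x,A_y)\asymp\sqrt{L\log L}$. The diagonal geodesic (1.1) between these matrices has length of order $L$.*

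## 4.2 Euclidean Distortion

We identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$. Let $f$ map $\mathbb Z_L^n$ into a Hilbert space. For a random step $z$, put

$$\mathcal E(z)=\mathbb E\|f(x+z)-f(x)\|^2,$$

where $x$ is uniform and independent of $z$, and addition is modulo $L$. We use three steps, each with independent and identically distributed coordinates.

- The coordinates of $z^p$ equal $1$ with probability $p$, and $0$ otherwise.
- The step $\bar z^p$ is the difference of two independent copies of $z^p$.
- For every integer $h\ge1$, a coordinate of $z^*$ takes each of the values $\pm h$ with probability $\frac2{\pi L(4h^2-1)}$. The remaining mass is at $0$.

The next inequality controls the one-way step by the two symmetric steps. Its proof uses the Fourier method of Khot and Naor [2006]. Integration over scales appears in the Heisenberg inequality of Austin et al. [2013], and integration over a Bernoulli parameter in Antonelli et al. [2026].

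**Lemma 4.2.1 (One-Way and Symmetric Steps).** For every such $f$,

$$\int_{1/L}^1\mathcal E(z^p)\frac{dp}{p^2}\le\frac12\int_{1/L}^1\mathcal E(\bar z^p)\frac{dp}{p^2}+6L\,\mathcal E(z^*).$$

*Proof.* We may complexify the Hilbert space. If $z$ has characteristic function $\Phi$, Parseval's identity gives

$$\mathcal E(z)=\sum_\theta\|\hat f(\theta)\|^2\big(2-2\operatorname{Re}\Phi(\theta)\big),\qquad\theta\in\tfrac{2\pi}L\mathbb Z_L^n.$$

Put $\nu(\theta)=\sum_a|1-e^{i\theta_a}|$. The characteristic function of $z^p$ is $\Phi_p=\prod_a(1-p+pe^{i\theta_a})$, so $|1-\Phi_p|\le\min(2,p\nu)$. That of $\bar z^p$ is $|\Phi_p|^2$. The Fourier series

$$|\sin(u/2)|=\frac4\pi\sum_{h\ge1}\frac{1-\cos hu}{4h^2-1}$$

shows that the characteristic function of $z^*$ is

$$\Phi_*=\prod_a\Big(1-\frac{|\sin(\theta_a/2)|}L\Big)\le e^{-\nu/2L}.$$

Hence

$$\int_{1/L}^1|1-\Phi_p|^2\frac{dp}{p^2}\le4\min(\nu,L)\le12L(1-\Phi_*).$$

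Now integrate the identity $2-2\operatorname{Re}\Phi_p=(1-|\Phi_p|^2)+|1-\Phi_p|^2$ against $dp/p^2$, multiply by $\|\hat f(\theta)\|^2$, and sum over $\theta$. □

In the DLN, a symmetric step consists mostly of exchanges. Write $|h|_L$ for the distance from $h$ to $L\mathbb Z$.

**Lemma 4.2.2 (Cost of a Symmetric Step).** Let $L\le N$ and $n=L^8\le d$. Let $z$ have independent, identically distributed, symmetric integer coordinates. Let $x$ be uniform on $\mathbb Z_L^n$ and independent of $z$, and put $y=x+z\bmod L$. Then

$$\mathbb E\,\delta(A_x,A_y)^2\lesssim n\,\mathbb E|z_1|_L+n/L.$$

*Proof.* For $g,h\in\mathbb Z_L$, let $n_{gh}$ count the coordinates with $(x_a,y_a)=(g,h)$. For each $g<h$, match as many coordinates of type $(g,h)$ as possible with coordinates of type $(h,g)$.

Exchange each matched pair by conjugating with a rotation through $\pi/2$. Since $L\le N$, the squared length of this motion is $\frac{\pi^2}2\rho(e^g,e^h)\lesssim|g-h|$. Move each unmatched coordinate with $x_a\ne y_a$ along a straight line in $\eta$, at squared length $\lesssim L^2$. These motions have constant speed and occupy disjoint diagonal blocks. Performing them simultaneously gives

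$$\delta(A_x,A_y)^2\lesssim\sum_a|y_a-x_a|+L^2\sum_{g<h}|n_{gh}-n_{hg}|.$$

Given $z_a\equiv h$ with $0\le h<L$, the mean of $|y_a-x_a|$ is $2h(L-h)/L\le2|h|_L$. This bounds the first sum.

By symmetry, the types $(g,h)$ and $(h,g)$ have the same probability $\pi_{gh}$. Thus $\mathbb E(n_{gh}-n_{hg})^2=2n\pi_{gh}$. By the Cauchy–Schwarz inequality, the second sum has mean at most $L\sqrt n$. Finally, $L^3\sqrt n=n/L$. □

**Theorem 4.2.3 (Euclidean Distortion of the DLN).** For $d\ge2$ and $N\in\{2,3,\dots,\infty\}$, with all three sets carrying the distance $\delta$,

$$c_2(\mathbb D_d)\asymp c_2(\mathbb P_d)\asymp c_2(\mathfrak M_d^+)\asymp\sqrt{\log\min(d,N)}.$$

*Proof.* The three sets are nested. Lemma 2.2.3 and Theorem 3.3.1 give the upper bound for the largest, so it remains to bound $c_2(\mathbb D_d)$ from below.

Put $L=\min(N,\lfloor d^{1/8}\rfloor)$ and $n=L^8$. Then $\kappa<(L+1)^8$. If $L<4$, the trivial bound $c_2\ge1$ suffices, so assume $L\ge4$. Let $f$ satisfy (1.2) on $\mathbb D_d$, and form $\mathcal E$ from the map $x\mapsto f(A_x)$.

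Under the step $z^p$, the real displacement $y_a-x_a$ equals $1$ with probability $p(L-1)/L$, equals $1-L$ with probability $p/L$, and is otherwise $0$. By Lemma 4.1.1 and (4.3),

$$\mathcal E(z^p)\gtrsim\Big|\mathbb E\sum_a\psi(y_a-x_a)\Big|\gtrsim np\log L.$$

For the symmetric steps,

$$\mathbb E|\bar z^p_1|_L\le2p,\qquad\mathbb E|z_1^*|_L\lesssim\frac1L\sum_{h\ge1}\frac{\min(h,L)}{h^2}\lesssim\frac{\log L}L.$$

Lemma 4.2.2 therefore gives

$$\mathcal E(\bar z^p)\lesssim K^2np\quad(p\ge1/L),\qquad\mathcal E(z^*)\lesssim K^2\,\frac{n\log L}L.$$

Substituting these three estimates into Lemma 4.2.1 yields

$$n(\log L)^2\lesssim K^2n\log L.$$

Thus $K^2\gtrsim\log L\gtrsim\log\kappa$. □

# Chapter 5. Conclusion and Discussion

On positive definite matrices, the straight lines (1.1) lose a factor of order $\sqrt N$, and every continuous choice of paths loses at least this order. For estimating distances, the loss can be reduced to order $\sqrt{\log\min(d,N)}$ on all of $\mathfrak M_d^+$, and no Euclidean model improves on that order. In particular, a family of DLN geometries embeds in Hilbert space with bounded distortion exactly when $\min(d,N)$ is bounded on the family.

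## 5.1 Open Problems

**Constant Factor Formulas.** We have not computed $\delta$ exactly. A formula that is accurate up to an absolute constant cannot be Hilbertian. It is natural to ask whether one can be obtained by adding area terms like those of Lemma 4.1.1 to $\Delta^2$.

**Low Rank Manifolds.** Our theorems concern full rank matrices. We do not know the order of the distortion for the intrinsic distance on matrices of a fixed rank $r<d$.
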